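# The Memory Cost of Second Order Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched Online Newton stores $O(kd)$ numbers and has regret $O(k\ln T+\sqrt{\Omega_k})$, where $\Omega_k$ is the energy of the data outside its top $k$ directions. For smooth losses and oblivious sequences, we obtain the same expected regret with $\tilde O(k^2+k\sqrt{\Omega_k})$ numbers, whatever the dimension $d$. We also prove that every learner with $d^{2-\delta}$ bits of memory has regret $\Omega(\sqrt T)$ for the squared loss, at every horizon polynomial in $d$. Hence no subquadratic memory budget improves the term $\sqrt{\Omega_k}$, and our algorithm has the optimal memory exponent for low rank data and for polynomially decaying spectra.

## 1 Introduction

The two standard methods for online linear prediction with a curved loss are far apart. Gradient descent keeps $d$ numbers and has regret $O(\sqrt T)$. Online Newton Step (ONS) [11] keeps $d^2$ numbers and has regret $O(d\ln T)$. Luo, Agarwal, Cesa-Bianchi and Langford [12] interpolated between them by replacing the matrix of ONS with a Frequent Directions sketch. Let $\Omega_k$ be the sum of all but the $k$ largest eigenvalues of $\sum_t x_tx_t^\top$. For bounded data and comparators, the main theorem on their algorithm FD-SON [12, Theorem 3] gives, after tuning,

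$$\text{regret }\ O\big(k\ln T+\sqrt{\Omega_k}\big)\quad\text{with }\ O(kd)\ \text{ stored numbers.}\tag{1}$$

This guarantee has two weaknesses. The memory grows with $d$ although the regret does not. Also, the tail of the spectrum is charged at the first order rate, so on well spread data the bound is $\sqrt T$ even for a sketch with $d^{0.99}$ rows. We therefore ask: *how much memory does second order regret require?* We show that the first weakness can be removed and that the second cannot.

**1. A lower bound for all subquadratic memory (Section 2).** For any fixed $\delta>0$ and $T\le\mathrm{poly}(d)$, every learner with $d^{2-\delta}$ bits has worst case regret $\Omega(\sqrt T)$ for the squared loss. This matches gradient descent up to a constant. The learner may be randomized, nonlinear and computationally unbounded, and the sequence is fixed in advance.

**2. The same regret with dimension-free memory (Section 3).** We attain the regret in (1) with $\tilde O(k(k+\sqrt{\Omega_k}))$ numbers. In effect, the regret bound replaces $d$ in the memory cost. Up to logarithms, this is a saving exactly when the regret in (1) is below the worst case bound of ONS. For example, the memory of an $m\times d$ sketch now gives logarithmic regret up to rank about $\sqrt{md}$, instead of $m$.

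**3. Matching bounds (Section 4).** The regret in (1) is minimax optimal, up to a logarithm, for every budget between that of our algorithm and $d^{2-\delta}$. For data of rank $k$, the regret drops from $\sqrt T$ to $O(k\ln T)$ at $k^{2\pm o(1)}$ bits. For polynomially decaying spectra with optimal regret $R$, reaching that regret takes $R^{2\pm o(1)}$ bits, whereas (1) uses $Rd$ numbers.

**Related work.** Later variants of FD-SON adapt the regularizer [13] or carry the sketch over to other preconditioned methods [8, 23]. They still store an $m\times d$ matrix. Sketched kernel methods [3] store a dictionary of examples. The space optimality of Frequent Directions [9] concerns covariance approximation, which a learner need not perform.

Feature hashing [4, 22] is standard, and for data of exactly low rank a subspace embedding followed by ONS already removes $d$. Slawski [21] bounds the error of randomly projected batch least squares by the spectral tail. Our analysis builds an exactly unbiased comparator by repeated correction, an idea found in the golfing scheme [10] and the iterative Hessian sketch [18]. To avoid projections we use the gradient correction of Cutkosky [5], with a scalar form of the rescaling of Bai, Zhang and Zhang [1].

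Memory lower bounds are known for prediction with experts [17], for solving linear problems in a stream [6], and for the sample complexity of accurate Gaussian regression [20, 16]. The closest work concerns oracle complexity and starts with Marsden et al. [14]. Blanchard [2] shows that a randomized algorithm with $d^{1+\delta}$ bits, $\delta\le1/4$, needs $d^{-2\delta}\epsilon^{-2(1-4\delta)+o(1)}$ queries to solve feasibility problems to accuracy $\epsilon$. Yu and Blanchard [24] treat exponentially small $\epsilon$.

We borrow Blanchard's architecture of nested epochs with resampled probing subspaces. Our Lemma 2 uses a second moment version of the marked subspace of Menart, Nikolov and Shamir [15]. Two things are new. We obtain the exact first order exponent throughout the subquadratic range, whereas the exponents in [2] deteriorate as memory grows. We also handle learners that see the example before predicting and never produce a weight vector.

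**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_A^2=w^\top Aw$. The $i$-th largest eigenvalue of $A$ is $\lambda_i(A)$, taken to be zero if $i$ exceeds the dimension. Thus $\Omega_k=\sum_{i>k}\lambda_i(\sum_tx_tx_t^\top)$ and $\Omega_0=\sum_t\|x_t\|^2$. The notation $\tilde O$ hides logarithmic factors.

## 2 Setup and a Lower Bound

A sequence of examples $x_t\in\mathbb R^d$ and convex differentiable losses $\ell_t:\mathbb R\to\mathbb R$ is fixed in advance. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and then sees $\ell_t$. Its regret against $w$ is

$$R_T(w)=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(w^\top x_t)\big).$$

As in [12], comparators belong to $\mathcal K=\{w:|w^\top x_t|\le C\text{ for all }t\}$. We impose the following for all $t$ and all $y,z\in[-2C,2C]$.

**Assumption 1** (Lipschitz). $|\ell_t'(y)|\le L$.

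**Assumption 2** (Curvature). $\ell_t(z)\ge\ell_t(y)+\ell_t'(y)(z-y)+\frac\sigma2\ell_t'(y)^2(z-y)^2$, where $\sigma\ge0$.

**Assumption 3** (Smoothness). $|\ell_t'(y)-\ell_t'(z)|\le\beta|y-z|$.

The first two are scalar forms of the assumptions of [12], on an interval twice as long. The third is additional, and holds for the squared and logistic losses.

By *bounded regression* we mean the case $\ell_t(z)=(z-y_t)^2$ with $\|x_t\|\le1$ and $|y_t|\le1$. There we write $R_T=\max_{\|w\|\le1}R_T(w)$. The assumptions hold with $C=1$, $L=6$, $\sigma=1/24$ and $\beta=2$.

A *$B$-bit learner* carries a state in $\{0,1\}^B$ between rounds. Its prediction is a measurable function of the state and $x_t$. Its next state is a measurable function of the state, $x_t$ and $y_t$. Both functions may depend on $t$ and on a random seed, which is not charged to the memory.

**Theorem 1.** *Let $c=10^7$, let $P\ge2$ be an integer, and suppose that $T\ge d^2$ and*

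$$cP^2\,T^{1/(2P-2)}\,(B+d\ln T)\le d^2.\tag{2}$$

*Then for every $B$-bit learner there is a bounded regression sequence on which*

$$\mathbb E R_T\ge\frac{\sqrt T}{(cP)^P}.$$

For polynomial horizons, $P$ can be a constant.

**Corollary 1.** *Fix $a\ge2$ and $\delta\in(0,1]$. If $B\le d^{2-\delta}$ and $T\le d^a$, every $B$-bit learner has $\mathbb ER_T\ge c_{a,\delta}\sqrt T$ on some bounded regression sequence, where $c_{a,\delta}>0$.*

The theorem also covers longer horizons and memory closer to $d^2$. Put $\rho=d^2/(B+d\ln T)$ and $P=1+\lceil\ln T/\ln\rho\rceil$. If $T\ge d^2$ and $\rho$ grows faster than every power of $\ln T$, then (2) holds and the regret is at least

$$T^{1/2-O(\ln\ln T/\ln\rho)}=T^{1/2-o(1)}.$$

The proof is in Appendix A. A weak signal is hidden under noise from $P$ random subspaces, each probed on its own time scale. A comparator orthogonal to all of them reads the signal. A learner with little memory knows only a few directions orthogonal to one subspace. If it passes a fresh probe of the next subspace using those directions, it must be nearly orthogonal to that whole subspace too. This continues up to the last subspace, most of which the learner has never seen.

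## 3 Efficiency via Hashing

Let $D$ be a power of two. A *hashing matrix* $\Phi\in\mathbb R^{D\times d}$ has one nonzero entry, equal to $\pm1$, in each column. The positions are uniform and pairwise independent. The signs are uniform, 4-wise independent, and independent of the positions. Such a matrix is described by $O(\ln(dD))$ bits. We stack $J$ independent copies with decreasing weights:

$$\phi(x)=\big(2^{-1/2}\Phi_1x,\ 2^{-2/2}\Phi_2x,\ \dots,\ 2^{-J/2}\Phi_Jx\big)\in\mathbb R^{JD}.$$

Each block lets the comparator repair the error that earlier blocks made on the top $k$ directions. We run a sketched Newton method on these features.

> **Algorithm 1: Hashed Online Newton**
>
> *Parameters:* $C,\alpha,\nu,m,D,J$. Draw $\phi$, set $u_1=0$, and let $S$ have no rows. For $t=1,\dots,T$:
>
> 1. Compute $p_t=u_t^\top\phi(x_t)$. Predict the point $\hat y_t$ of $[-2C,2C]$ nearest to $p_t$.
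> 2. Set $g_t=a_t\phi(x_t)$, where
> $$a_t=\begin{cases}\ell_t'(\hat y_t)&\text{if }|p_t|\le2C,\\ 0&\text{if }|p_t|>2C\text{ and }p_t\ell_t'(\hat y_t)\le0,\\ \frac{4C}{|p_t|+2C}\,\ell_t'(\hat y_t)&\text{otherwise.}\end{cases}$$
> 3. Append the row $g_t^\top$ to $S$. If $S$ has $2m$ rows, replace it by a matrix $\tilde S$ with $m$ rows such that $\tilde S^\top\tilde S$ is the positive part of $S^\top S-\lambda_m(S^\top S)I$.
> 4. Set $A_t=\alpha I+\nu S^\top S$ and $u_{t+1}=u_t-A_t^{-1}g_t$.

The algorithm stores $O(mJD)$ numbers and the hash seeds. Step 3 needs one singular value decomposition every $m$ rounds. Step 4 uses the Woodbury formula, maintaining the inverse of $\alpha I+\nu SS^\top$ as rows are appended. The amortized time per round is therefore $O(J\|x_t\|_0+mJD)$, where $\|x_t\|_0$ counts nonzero entries.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $\alpha>0$ and $\eta\ge0$, with $0<\sigma+\eta\le1/(4CL)$, and set $\nu=(\sigma+\eta)/4$. For every $w\in\mathcal K$ and every $k$ with $1\le k<m\le D$ and $8k\le D$, Algorithm 1 satisfies*

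$$\begin{aligned}\mathbb ER_T(w)\le{}&2\alpha\|w\|^2+4\eta C^2L^2T+\frac k{2\nu}\ln\Big(1+\frac{\nu L^2\Omega_0}{k\alpha}\Big)+\frac{mL^2\Omega_k}{2(m-k)\alpha}\\&+\Big(\beta+\frac LC\Big)\frac{3\Omega_k+8\cdot4^{-J}\Omega_0}{D}\,\|w\|^2.\end{aligned}$$

The first line has the form of the FD-SON bound, with $k$ in place of $m$ in front of the logarithm. The second line is the cost of hashing. For logarithmic $J$, it is absorbed by the first term once $D$ is of order $\Omega_k/\alpha$.

Concretely, consider bounded regression with $\Omega_k\le\tau$ and $T\ge2$. Take $\eta=0$, $m=2k$, $\alpha=1+\sqrt\tau$ and $J=\lceil\log_4T\rceil$. Let $D$ be the least power of two above $8k+\sqrt\tau$. Then

$$\mathbb ER_T=O\big(k\ln T+\sqrt\tau\big)\quad\text{with }\ O\big(k(k+\sqrt\tau)\ln T\big)\ \text{ stored numbers.}\tag{3}$$

The hypotheses differ from those of [12]. FD-SON is deterministic, allows adaptive sequences and needs no smoothness. Its bound also uses the tail of the realized gradients, which can be smaller than the a priori bound $L^2\Omega_k$ used in (1) and here.

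## 4 Optimal Regret and Memory

Let $V_B(k,\tau)$ be the minimax expected regret of $B$-bit learners over bounded regression sequences in $\mathbb R^d$ of length $T$ with $\Omega_k\le\tau$. In this section both upper and lower bounds count bits.

**Theorem 3.** *Fix $a\ge2$ and $\delta\in(0,1]$. Let $T\ge2$, $1\le k\le\min\{d,\sqrt T\}$ and $0\le\tau\le T$. There is a universal constant $c'$ such that:*

1. *If $B\ge c'k\min\{d,\,k+\sqrt\tau\}\ln^2(dT)$, then $V_B(k,\tau)=O(k\ln T+\sqrt\tau)$.*
2. *If $B\le d^{2-\delta}$ and $T\le d^a$, then $V_B(k,\tau)=\Omega_{a,\delta}(k+\sqrt\tau)$.*
3. *If $B\le k^{2-\delta}$ and $T\le k^a$, then $V_B(k,\tau)=\Omega_{a,\delta}(\sqrt T)$, even for $\tau=0$.*

When $\tau\le k^2$, this locates the transition: $\tilde O(k^2)$ bits give the optimal regret up to a logarithm, and $k^{2-\delta}$ bits give nothing beyond the first order rate. For $\tau\gg k^2$ we do not know whether the memory term $k\sqrt\tau$ is necessary. That gap does not arise under polynomial decay.

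**Corollary 2.** *Fix $s>0$ and $\delta\in(0,1]$, and suppose $R=T^{1/(s+2)}\le d$. Consider bounded regression sequences with $\Omega_j\le Tj^{-s}$ for all $j\ge1$. On this class, with constants depending on $s$ and $\delta$:*

1. *Every learner has worst case expected regret $\Omega(R)$.*
2. *Expected regret $O(R\ln T)$ is attainable with $O(R^2\ln^2(dT))$ bits.*
3. *Every learner with $R^{2-\delta}$ bits has worst case expected regret $\Omega(R^{1+s\delta/8})$.*

## A Proof of Theorem 1

Symbols introduced in an appendix are local to it. We construct a random sequence, independent of the learner, on which every deterministic $B$-bit learner has the claimed expected regret. Averaging over the seed then gives a fixed hard sequence for each randomized learner.

Let $e$ be the first basis vector. One round with $x_1=e$ and a uniform label in $\{\pm1\}$, followed by zero examples and labels, forces expected regret at least $1$. We may therefore assume $(cP)^P\le\sqrt T$.

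We use the following standard fact [7, Theorem II.13]. If $Y$ is an $i\times j$ standard Gaussian matrix with $i\ge j$, then each of the events

$$s_{\max}(Y)>\sqrt i+\sqrt j+t,\qquad s_{\min}(Y)<\sqrt i-\sqrt j-t\tag{4}$$

has probability at most $e^{-t^2/2}$, where $s_{\max}$ and $s_{\min}$ are the extreme singular values.

### A.1 The sequence

Set

$$b=\big\lceil(\sqrt T/d)^{1/(P-1)}\big\rceil,\qquad q=\Big\lfloor\frac d{64Pb}\Big\rfloor,\qquad n=4bq,\qquad N=qb^P,$$

$$\kappa=45\sqrt{d/q},\qquad\Lambda=12\kappa^{P-1},\qquad\gamma=\frac1{8\Lambda\sqrt{Pd}},\qquad\mu=\frac\gamma2,\qquad r=\Big\lceil\frac1{100\mu^2}\Big\rceil.$$

Since $T\ge d^2$, we have $\sqrt T/d\le b^{P-1}\le2^{P-1}\sqrt T/d$. In particular $b\le2T^{1/(2P-2)}$, so (2) gives $d/(64Pb)\ge cP\ln T/128$. Hence $q\ge d/(128Pb)$, and $nq\ge d^2/(4096P^2b)\ge cB/8192$. We record

$$q\ge64\ln T,\qquad nq\ge700B,\qquad 20\le n\le\frac d{16P}.\tag{5}$$

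Next, $b\le\kappa^2\le2^{18}Pb$ and $\gamma^{-2}=9216\,Pd\,\kappa^{2(P-1)}$. Therefore

$$9216P\sqrt T\le\gamma^{-2}\le\tfrac1{32}(2^{19}P)^P\sqrt T\le T.\tag{6}$$

Finally, $N\ge\sqrt T/(128P)$ and $r\ge\gamma^{-2}/25\ge128P\sqrt T$, so $Nr\ge T$.

Draw $A_1,\dots,A_P\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1/n)$ entries. For each $p\le P$, divide $\{1,\dots,N\}$ into consecutive intervals of length $qb^p$, called *$p$-epochs*. There is a single $P$-epoch. For $p<P$, at the start of each $p$-epoch draw a fresh $G\in\mathbb R^{q\times n}$ with independent $\mathcal N(0,1/q)$ entries. The *probe* $V_{p+1}=GA_{p+1}$ is used throughout that epoch.

For each index $i\le N$, draw a uniform sign $\theta$ and standard Gaussian vectors $z\in\mathbb R^d$, $\zeta\in\mathbb R^n$ and $\xi_2,\dots,\xi_P\in\mathbb R^q$, all fresh. Using the current probes, put

$$\tilde x=\theta e+\frac z4+\Lambda A_1^\top\zeta+\Lambda\sum_{p=2}^PV_p^\top\xi_p,\qquad x=\gamma\tilde x\cdot\mathbf 1\{\|\gamma\tilde x\|\le1\}.$$

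Present $x$ for $r$ consecutive rounds. Given $\theta$, the labels in these rounds are independent signs with mean $\mu\theta$. Stop after $T$ rounds in total.

Since $\mathbb E\|\tilde x\|^2=1+d/16+\Lambda^2Pd\le2\Lambda^2Pd$, Markov's inequality gives

$$\Pr(x\ne\gamma\tilde x)\le1/32.\tag{7}$$

### A.2 From predictions to a weight vector

Fix a round. Suppose it belongs to index $i$ and is preceded by $j\le r-1$ rounds of that index. Let $\hat y$ be the prediction, and let $h$ be $\hat y/\mu$ clipped to $[-1,1]$.

Define $f(\tilde x)$ as the mean of $h$ when the learner starts from its state just before index $i$ and those $j$ labels are replaced by uniform signs. The function $f:\mathbb R^d\to[-1,1]$ is determined by that state. Given $\theta$, the $\chi^2$ divergence of the true labels from uniform ones is

$$(1+\mu^2)^j-1\le e^{0.01}-1<1/64.$$

By Cauchy–Schwarz,

$$\mathbb E[\theta h]\le\mathbb E[\theta f(\tilde x)]+1/8.\tag{8}$$

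Let $Z\in\mathbb R^{n\times3}$ be a standard Gaussian matrix independent of everything else. The next lemma converts $f$ into a vector nearly orthogonal to all of $A_1$, while looking at only three more combinations of its rows.

**Lemma 1.** *There is a vector $w$, determined by $f$, the current probes and $Z^\top A_1$, such that*

$$\|w\|\le4,\qquad\|V_pw\|\le\frac1\Lambda\ \ (2\le p\le P),\qquad\mathbb E\|A_1w\|^2\le\frac1{\Lambda^2},\qquad\mathbb E[e^\top w]=\mathbb E[\theta f(\tilde x)].$$

*Proof.* Condition on $f$, $A_1$ and the current probes. With $s$ uniform on $[-1,1]$ and $\omega$ uniform on the unit sphere of $\mathbb R^3$, define

$$F(y)=\mathbb E_{s,z,\xi}\,f\Big(y+se+\frac z4+\Lambda\sum_{p\ge2}V_p^\top\xi_p\Big),\qquad w=\mathbb E_\omega\nabla F(\Lambda A_1^\top Z\omega).$$

Smoothing by $z$ makes $F$ infinitely differentiable with bounded derivatives.

If $|g|\le1$ and $\xi$ is standard Gaussian, the gradient of $y\mapsto\mathbb Eg(y+\xi)$ is $\mathbb E[\xi g(y+\xi)]$, which has norm at most $1$. Applying this to $z$ gives $\|\nabla F\|\le4$. Applying it to $\xi_p$ gives $\|V_p\nabla F\|\le1/\Lambda$. This proves the first two claims.

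The fundamental theorem of calculus in $s$ gives $\mathbb E[\theta f(\tilde x)]=\mathbb E_\zeta\,e^\top\nabla F(\Lambda A_1^\top\zeta)$. For each $\omega$, the vector $Z\omega$ has the law of $\zeta$. This proves the last claim.

For the third claim, put $\psi(\zeta)=F(\Lambda A_1^\top\zeta)$. Then $|\psi|\le1$ and $\Lambda A_1w=\mathbb E_\omega\nabla\psi(Z\omega)$. Let $H(\rho)=\mathbb E[\psi(\zeta)\psi(\zeta')]$, where $\zeta,\zeta'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$. The Gaussian interpolation formula [19] states that

$$H'(\rho)=\mathbb E[\nabla\psi(\zeta)^\top\nabla\psi(\zeta')]\qquad(-1<\rho<1).$$

Let $\omega'$ be an independent copy of $\omega$. The pair $(Z\omega,Z\omega')$ has cross-covariance $(\omega^\top\omega')I$, and in three dimensions $\omega^\top\omega'$ is uniform on $[-1,1]$. Hence

$$\Lambda^2\,\mathbb E_Z\|A_1w\|^2=\frac12\int_{-1}^1H'(\rho)\,d\rho=\frac{H(1)-H(-1)}2\le1.\qquad\square$$

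### A.3 The weight vector is short

**Lemma 2.** *Let $a_p=(\mathbb E\|A_pw\|^2)^{1/2}$. Then $\mathbb E\|w\|^2\le2a_P^2$, and for $p<P$,*

$$a_{p+1}\le\frac3\Lambda+42\sqrt{\frac dq}\;a_p.$$

*Proof.* Fix $p\le P$ and consider the $p$-epoch containing $i$. Let $M$ be the learner's state at its start. If $p<P$, let $G$ be the matrix drawn at its start, so that $V_{p+1}=GA_{p+1}$. If $p=P$, omit $G$ below.

Let $\mathcal R$ consist of all the underlying draws other than $A_p$ and $G$. These are the other matrices $A_{p'}$, the other $q\times n$ matrices, all signs, labels and Gaussian vectors, and $Z$. Then $M$ is a function of $(A_p,\mathcal R)$, and $G$ is independent of this pair.

*Step 1: half of $A_p$ is not shown during the epoch.* If $p=1$, let $\Gamma$ stack $Z^\top$ and the $qb$ vectors $\zeta^\top$ of the epoch. If $p\ge2$, let $\Gamma$ stack the $b$ matrices of size $q\times n$ that define the probes $V_p$ during the epoch. In both cases $\Gamma$ is determined by $\mathcal R$ and has at most $n/4+3\le n/2$ rows.

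Put $\mathcal H=(\mathcal R,\Gamma A_p)$. The examples and labels of the epoch, the current probes and $Z^\top A_1$ are all functions of $(\mathcal H,G)$. So $w$ is a function of $(M,\mathcal H,G)$.

Choose $Q\in\mathbb R^{(n/2)\times n}$, as a function of $\Gamma$, with orthonormal rows orthogonal to those of $\Gamma$. Then $A'=QA_p$ has independent $\mathcal N(0,1/n)$ entries and is independent of $\mathcal H$. Let

$$K=\mathbb E[A'^\top A'\mid M,\mathcal H].$$

Since $G$ is independent of $(A',M,\mathcal H)$,

$$a_p^2\ge\mathbb E\|A'w\|^2=\mathbb E[w^\top Kw].\tag{9}$$

For $p=P$ the state $M$ is constant, so $K=I/2$. This proves the first claim. From now on let $p<P$.

*Step 2: $K$ has few small eigenvalues.* Let $U$ be the span of the eigenvectors of $K$ with eigenvalue below $1/4$. Write $w=u+u'$ with $u\in U$ and $u'\perp U$. By (9),

$$\mathbb E\|u'\|^2\le4a_p^2.\tag{10}$$

Condition on $\mathcal H$, and fix a state $M_0$ of conditional probability $\pi>0$. Let $\Pi_0$ project onto the corresponding subspace $U$, and let $l$ be its dimension. The variable $X=n\|A'\Pi_0\|_F^2$ is $\chi^2$ with $nl/2$ degrees of freedom. On the other hand,

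$$\mathbb E[X\mid M=M_0]=n\operatorname{tr}(K\Pi_0)\le nl/4.$$

By Jensen's inequality,

$$\pi e^{-nl/8}\le\pi\,\mathbb E[e^{-X/2}\mid M=M_0]\le\mathbb Ee^{-X/2}=2^{-nl/4}.$$

Thus $\pi\le e^{-nl/21}$. Summing over states and using (5),

$$\Pr(\dim U>q/16)\le2^Be^{-nq/336}\le e^{-nq/600}\le e^{-q/32}.$$

*Step 3: the fresh probe tests all of $U$.* Write $A=A_{p+1}$. The subspace $AU$ is determined by $(M,\mathcal H)$, so it is independent of $G$. Let $\mathcal E$ be the event that

$$\|Gy\|\ge\tfrac12\|y\|\ \text{ for all }y\in AU,\qquad\|G\|\le3\sqrt{n/q},\qquad\|A\|\le3\sqrt{d/n}.$$

Apply (4) to these three conditions with $t=\sqrt q/4$, $\sqrt n$ and $\sqrt d$, respectively. Together with Step 2, this gives $\Pr(\mathcal E^c)\le4e^{-q/32}$. On $\mathcal E$,

$$\begin{aligned}\|Aw\|&\le2\|GAu\|+\|Au'\|\\&\le2\|V_{p+1}w\|+(2\|G\|+1)\|A\|\,\|u'\|\le\frac2\Lambda+21\sqrt{\frac dq}\,\|u'\|.\end{aligned}$$

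For the complement, use $\|w\|\le4$, $\mathbb E\|A\|_F^4\le3d^2$ and Cauchy–Schwarz, followed by (5) and (6):

$$\mathbb E\big[\|Aw\|^2\mathbf 1_{\mathcal E^c}\big]\le64de^{-q/64}\le\frac{64d}T\le\frac1{\Lambda^2}.$$

The triangle inequality in $L^2$ and (10) finish the proof. $\square$

Lemma 1 gives $a_1\le1/\Lambda$, so by induction $a_p\le\kappa^{p-1}/\Lambda$. Consequently

$$\mathbb E[\theta f(\tilde x)]=\mathbb E[e^\top w]\le\sqrt2\,a_P\le\sqrt2/12<1/8.$$

By (8), $\mathbb E[\theta h]\le1/4$. In every round, therefore,

$$\mathbb E(\hat y-\mu\theta)^2\ge\mu^2\,\mathbb E(h-\theta)^2\ge\mu^2\big(1-2\,\mathbb E[\theta h]\big)\ge\mu^2/2.\tag{11}$$

### A.4 The comparator

Let $\Pi$ project onto the common kernel of $A_1,\dots,A_P$. By rotation invariance, $\mathbb E[1-\|\Pi e\|^2]=Pn/d\le1/16$. Markov's inequality gives $\Pr(\|\Pi e\|<1/2)\le1/12$.

On that event put $w^\circ=0$. Otherwise put $w^\circ=\Pi e/(2\|\Pi e\|^2)$. In both cases $\|w^\circ\|\le1$. When $w^\circ\ne0$ and $x=\gamma\tilde x$,

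$$x^\top w^\circ=\mu\theta+\tfrac\mu2\,z^\top w^\circ.$$

In the remaining cases $x^\top w^\circ=0$. Using (7),

$$\mathbb E(x^\top w^\circ-\mu\theta)^2\le\mu^2\Big(\frac14+\frac1{12}+\frac1{32}\Big)\le\frac38\mu^2.\tag{12}$$

The current label has mean $\mu\theta$ given $\theta$ and both predictions. So the expected regret of the round is the left side of (11) minus that of (12). This is at least $\mu^2/8=\gamma^2/32$. Summing over rounds and applying (6),

$$\mathbb ER_T\ge\frac{T\gamma^2}{32}\ge\frac{\sqrt T}{(2^{19}P)^P}\ge\frac{\sqrt T}{(cP)^P}.\qquad\square$$

## B Proof of Theorem 2

We first construct a comparator for the hashed features. We then bound the loss against it by a quadratic surrogate, and finally bound the sum of the surrogates.

**Lemma 3.** *Let $8k\le D$. For every fixed $x$, $\mathbb E\|\phi(x)\|^2\le\|x\|^2$. For every $w$ there is a random $v\in\mathbb R^{JD}$ such that the errors $\epsilon_t=v^\top\phi(x_t)-w^\top x_t$ satisfy*

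$$\mathbb E\epsilon_t=0,\qquad\sum_t\mathbb E\epsilon_t^2\le\frac{3\Omega_k+8\cdot4^{-J}\Omega_0}D\|w\|^2,\qquad\text{and}\qquad\mathbb E\|v\|^2\le4\|w\|^2.$$

*Proof.* Put $E_j=\Phi_j^\top\Phi_j-I$. Then $\mathbb EE_j=0$, which gives the first claim. For fixed $x$ and $y$, expanding the square gives

$$\mathbb E(x^\top E_jy)^2=\frac1D\sum_{i\ne i'}\big(x_i^2y_{i'}^2+x_iy_ix_{i'}y_{i'}\big)\le\frac2D\|x\|^2\|y\|^2.\tag{13}$$

Let $\Pi$ project onto the top $k$ eigenvectors of $\sum_tx_tx_t^\top$, and let $\Pi^\perp=I-\Pi$. Define

$$w_0=w,\qquad w_j=-\Pi E_jw_{j-1},\qquad v=\big(2^{j/2}\Phi_jw_{j-1}\big)_{j=1}^J.$$

The vector $w_{j-1}$ is independent of $\Phi_j$. Summing (13) over an orthonormal basis of the range of $\Pi$ gives $\mathbb E\|w_j\|^2\le\frac{2k}D\mathbb E\|w_{j-1}\|^2$. Hence $\mathbb E\|w_j\|^2\le4^{-j}\|w\|^2$, and

$$\mathbb E\|v\|^2\le\sum_j2^j4^{1-j}\|w\|^2\le4\|w\|^2.$$

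Next, $v^\top\phi(x)=\sum_jx^\top(w_{j-1}+E_jw_{j-1})$. Substituting the definitions of $w_1,\dots,w_{J-1}$ yields

$$\epsilon_t=\sum_{j<J}(\Pi^\perp x_t)^\top E_jw_{j-1}+x_t^\top E_Jw_{J-1}.$$

These terms are martingale differences in $j$. So $\mathbb E\epsilon_t=0$, and by (13),

$$\mathbb E\epsilon_t^2\le\frac{2\|w\|^2}D\Big(\frac43\|\Pi^\perp x_t\|^2+4^{1-J}\|x_t\|^2\Big).$$

Sum over $t$, using $\sum_t\|\Pi^\perp x_t\|^2=\Omega_k$. $\square$

The predictions of $v$ need not be bounded. The next lemma allows for this. Its term linear in $\epsilon$ has a coefficient that does not depend on the learner, so that term will vanish in expectation.

**Lemma 4.** *Fix a round and omit its index. For $|z|\le C$ and $\epsilon\in\mathbb R$, let $r=a(p-z-\epsilon)$. Then*

$$\ell(\hat y)-\ell(z)\le r-\frac\nu2r^2+\ell'(z)\epsilon+\Big(\beta+\frac LC\Big)\epsilon^2+4\eta C^2L^2.$$

*Proof.* Put $r_0=\ell'(\hat y)(\hat y-z)$ and $r_1=a(p-z)$. We claim that

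$$|r_1|\le4CL\qquad\text{and}\qquad r_1-r_0\ge C|a-\ell'(\hat y)|.\tag{14}$$

This is immediate if $|p|\le2C$. By symmetry, it remains to treat $p>2C$.

- If $\ell'(\hat y)\le0$, then $a=r_1=0$ and $r_1-r_0=(2C-z)|\ell'(\hat y)|$.
- If $\ell'(\hat y)>0$, then $r_1=4C\ell'(\hat y)\frac{p-z}{p+2C}\in[0,4CL]$. Also $r_1-r_0=(2C+z)\frac{p-2C}{p+2C}\ell'(\hat y)=(2C+z)|a-\ell'(\hat y)|$.

This proves (14).

Let $\Delta_0=r_0-\ell(\hat y)+\ell(z)$ and $\Delta=\Delta_0+r_1-r_0$. The map $s\mapsto s-\sigma s^2/2$ is nondecreasing for $s\le4CL$. Assumption 2 and (14) therefore give

$$\ell(\hat y)-\ell(z)\le r_0-\frac\sigma2r_0^2\le r_1-\frac\sigma2r_1^2,$$

that is, $\Delta\ge\sigma r_1^2/2$.

Since $\ell'$ is monotone and $\beta$-Lipschitz,

$$\big(\ell'(z)-\ell'(\hat y)\big)^2\le2\beta\int_{\hat y}^z\big(\ell'(s)-\ell'(\hat y)\big)\,ds=2\beta\Delta_0.$$

Also $|a-\ell'(\hat y)|\le L$, so (14) gives $(a-\ell'(\hat y))^2\le\frac LC(r_1-r_0)$. By Cauchy–Schwarz, $(a-\ell'(z))^2\le(2\beta+L/C)\Delta$. Hence

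$$\begin{aligned}\ell(\hat y)-\ell(z)&=r+\ell'(z)\epsilon+(a-\ell'(z))\epsilon-\Delta\\&\le r+\ell'(z)\epsilon+\Big(\beta+\frac L{2C}\Big)\epsilon^2-\frac\Delta2.\end{aligned}$$

Finally, $r_1^2\ge r^2/2-L^2\epsilon^2$, so

$$\frac\Delta2\ge\frac\sigma4r_1^2=\nu r_1^2-\frac\eta4r_1^2\ge\frac\nu2r^2-\nu L^2\epsilon^2-4\eta C^2L^2.$$

The lemma follows because $\nu L^2\le L/(16C)$. $\square$

The last lemma follows the arguments of [9, 11, 12], except that the small eigenvalues of the sketch are charged to the tail.

**Lemma 5.** *Let $\Sigma=\sum_tg_tg_t^\top$. For every $v$ and $1\le k<m$, the numbers $r_t=g_t^\top(u_t-v)$ satisfy*

$$\sum_t\Big(r_t-\frac\nu2r_t^2\Big)\le\frac\alpha2\|v\|^2+\frac k{2\nu}\ln\Big(1+\frac{\nu\operatorname{tr}\Sigma}{k\alpha}\Big)+\frac m{2(m-k)\alpha}\sum_{i>k}\lambda_i(\Sigma).$$

*Proof.* Let $S_t$ be the sketch after round $t$, and let $A_0=\alpha I$. Step 3 of the algorithm gives

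$$S_t^\top S_t=S_{t-1}^\top S_{t-1}+g_tg_t^\top-W_t,\tag{15}$$

where $W_t\succeq0$ has its $m$ largest eigenvalues equal. Thus $W=\sum_tW_t$ satisfies $m\|W\|\le\operatorname{tr}W$.

The update of $u_t$ gives

$$2r_t=\|u_t-v\|_{A_t}^2-\|u_{t+1}-v\|_{A_t}^2+g_t^\top A_t^{-1}g_t.$$

Since $A_t-A_{t-1}\preceq\nu g_tg_t^\top$, summation yields

$$\sum_t(2r_t-\nu r_t^2)\le\alpha\|v\|^2+\sum_tg_t^\top A_t^{-1}g_t.$$

By (15), concavity of $\ln\det$, and $A_t\succeq\alpha I$,

$$\nu g_t^\top A_t^{-1}g_t=\operatorname{tr}\big(A_t^{-1}(A_t-A_{t-1}+\nu W_t)\big)\le\ln\frac{\det A_t}{\det A_{t-1}}+\frac\nu\alpha\operatorname{tr}W_t.$$

Let $s_i=\lambda_i(S_T^\top S_T)=\lambda_i(\Sigma-W)$ and $Y=\sum_{i>k}s_i+\operatorname{tr}W$. Sum over $t$. Apply Jensen's inequality to the terms $i\le k$, and $\ln(1+x)\le x$ to the terms $i>k$:

$$\sum_tg_t^\top A_t^{-1}g_t\le\frac k\nu\ln\Big(1+\frac{\nu\operatorname{tr}\Sigma}{k\alpha}\Big)+\frac Y\alpha.$$

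Weyl's inequality gives $s_i\ge\lambda_i(\Sigma)-\|W\|$, and $\|W\|\le Y/m$. Therefore

$$Y=\operatorname{tr}\Sigma-\sum_{i\le k}s_i\le\sum_{i>k}\lambda_i(\Sigma)+\frac kmY.$$

Solving for $Y$ completes the proof. $\square$

*Proof of Theorem 2.* Take $v$ from Lemma 3. Apply Lemma 4 with $z=w^\top x_t$ and $\epsilon=\epsilon_t$, so that $r=g_t^\top(u_t-v)$. Sum over $t$ and apply Lemma 5, which holds for every realization of $\phi$.

Now take expectations. The numbers $\ell_t'(w^\top x_t)$ are deterministic, so the terms linear in $\epsilon_t$ vanish. Since $|a_t|\le L$, we have $\mathbb E\operatorname{tr}\Sigma\le L^2\Omega_0$. The vectors $a_t\phi(\Pi x_t)$ span at most $k$ dimensions, so

$$\mathbb E\sum_{i>k}\lambda_i(\Sigma)\le\mathbb E\sum_ta_t^2\|\phi(\Pi^\perp x_t)\|^2\le L^2\Omega_k.$$

Jensen's inequality for the logarithm and the bounds of Lemma 3 give the theorem. $\square$

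## C Proofs of Theorem 3 and the Corollaries

We need a standard bound that does not involve memory. It uses the same device as [12, Theorem 1].

**Lemma 6.** *If $1\le k\le\min\{d,\sqrt T\}$, every learner has $\mathbb ER_T\ge k/2$ on some bounded regression sequence of rank $k$.*

*Proof.* Show each of $k$ basis vectors $n=\lfloor T/k\rfloor\ge k$ times with uniform sign labels, and pad with zeros. The learner's expected loss is at least $n$ per basis vector.

Give each of the $k$ coordinates of $w$ magnitude $(2n)^{-1/2}$ and the sign of its label sum. Then $\|w\|\le1$. By Khintchine's inequality, each label sum has expected absolute value at least $\sqrt{n/2}$. So the expected loss of $w$ per basis vector is at most $n-1+\frac12$. $\square$

*Proof of Corollary 1.* If $T\le d^2$, apply Lemma 6 with $k=\lfloor\sqrt T\rfloor$. Otherwise take $P=1+\lceil a/\delta\rceil$. Then $T^{1/(2P-2)}\le d^{\delta/2}$, so (2) holds once $d$ exceeds a constant depending on $a$ and $\delta$, and Theorem 1 applies. For smaller $d$ the horizon is bounded, and Lemma 6 with $k=1$ suffices. $\square$

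*Proof of Theorem 3.* For part 3, apply Corollary 1 in the first $k$ coordinates.

For part 2, Lemma 6 gives the bound $k/2$. If $\tau\ge1$, also apply Corollary 1 with horizon $\lfloor\tau\rfloor$ and pad with zero examples and labels. This sequence has $\Omega_k\le\Omega_0\le\tau$ and forces regret $\Omega_{a,\delta}(\sqrt\tau)$.

For part 1, use (3) if $k+\sqrt\tau\le d$. Otherwise run Algorithm 1 with $\phi(x)=x$ and the same $m$, $\alpha$ and $\nu$. Lemmas 4 and 5 with $v=w$ and $\epsilon=0$ then give the same regret with $O(kd)$ numbers.

It remains to show that $O(\ln(dT))$ bits per number suffice. Truncate the entries of $S$ toward zero to multiples of $\varepsilon$ after Step 3, and those of $u$ after Step 4. We always have $\|\phi(x_t)\|\le\sqrt d$ and $\alpha\ge1$. Hence $\|S\|_F^2\le36dT$ and $\|u_t\|\le6\sqrt d\,T$, and each entry takes $O(\ln(dT/\varepsilon))$ bits.

Truncating $S$ adds to (15) a symmetric matrix of trace norm at most $\varepsilon(dT)^{O(1)}$. Truncating $u$ changes $\|u_{t+1}-v\|_{A_t}^2$ by at most $\varepsilon(dT)^{O(1)}(1+\|v\|)$. By $A_t\succeq I$ and Weyl's inequality, each estimate in the proof of Lemma 5 then acquires an additive error of at most $\varepsilon(dT)^{O(1)}(1+\|v\|^2)$. Lemmas 3 and 4 are unaffected. Since $\mathbb E\|v\|^2\le4$, a suitable $\varepsilon=(dT)^{-O(1)}$ increases the expected regret bound by at most $1$. $\square$

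*Proof of Corollary 2.* Let $k=\lfloor R\rfloor$. Part 2 follows from part 1 of Theorem 3 with $\tau=Tk^{-s}=O(R^2)$.

For the lower bounds, note that a sequence of rank at most $l$ with at most $Tl^{-s}$ nonzero examples belongs to the class. Part 1 follows from Lemma 6 with rank $k$ and horizon $k^2\le Tk^{-s}$.

For part 3, we may assume $T$ is large, by part 1. Take $l=\lceil R^{1-\delta/4}\rceil\le d$. Then $R^{2-\delta}\le l^{2-\delta/2}$ and $T\le l^{2(s+2)}$. Corollary 1, in dimension $l$ and with horizon $\lfloor Tl^{-s}\rfloor$, gives regret

$$\Omega\big(\sqrt{Tl^{-s}}\big)=\Omega\big(R^{1+s\delta/8}\big).\qquad\square$$
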